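\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\title[Powers of smooth random unitary matrices]{Powers of smooth random unitary matrices in high dimension}
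\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{random matrix, high powers, total variation, spectral form factor, compact Lie group}

\begin{document}

\begin{abstract}
Rains showed that the $m$th power of a Haar-distributed $N\times N$ unitary matrix has the spectrum of a direct sum of independent smaller Haar matrices, so that its eigenvalues are independent once $m\ge N$. We prove asymptotic forms of both statements, in total variation, without invariance or exact solvability. We assume that along each rank-one circle the density is a mixture of functions whose logarithms have second derivative $O(N)$, and that the empirical spectral measure has a deterministic limit. That limit then has a bounded density $\rho$ with respect to the uniform distribution. For $m\ge(\|\rho\|_\infty+\eps)N$, the eigenvalues of the $m$th power are asymptotically independent, uniform, and independent of the eigenvectors. The constant $\|\rho\|_\infty$ is sharp. For all but $o(N)$ exponents of order $N$, the whole spectrum is asymptotically that of independent Haar blocks with sizes determined by $\rho$. This gives an explicit total variation profile and the spectral form factor. The smoothness condition holds for unitary Brownian motion, and for unitary multi-matrix models and simple Wilson loops of lattice Yang--Mills theory at every coupling. We also obtain an explicit rate of convergence for powers of smooth random elements of any compact connected Lie group.
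\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $H$ be Haar-distributed on the unitary group $\UU(N)$. Its eigenvalues repel one another, their angles having joint density proportional to
\[
\prod_{1\le j<k\le N}|e^{i\theta_j}-e^{i\theta_k}|^2 .
\]
Taking powers destroys this repulsion, and Rains found exactly how \cite{rains,rains2}.

\begin{theorem}[Rains]\label{rainsthm}
The eigenvalues of $H^m$ are distributed as those of a direct sum of $m$ independent Haar-distributed unitary matrices, whose sizes are $\lfloor N/m\rfloor$ or $\lceil N/m\rceil$ and add up to $N$. In particular, for $m\ge N$ they are independent and uniform on the circle.
\end{theorem}

For example, when $N/2\le m\le N$, the spectrum of $H^m$ consists of $2m-N$ single points and $N-m$ repelling pairs, all independent. Rains also treated Haar measure on other compact groups. There are versions for rotation-invariant determinantal processes \cite{hkpv,dubach}, and applications to spectral measures of powers \cite{meckes}. These results rest on exact formulas.

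Phillips \cite{phillips} asked what survives for a general distribution. He proved that if a random element $U$ of a compact connected Lie group has a density, or satisfies a weaker condition of that kind, then $U^m$ converges in distribution as $m\to\infty$. In the case of $\UU(N)$, the limit has the eigenvectors of $U$ and fresh independent uniform eigenvalues. In his theorem the group is fixed and there is no rate. It therefore leaves open how large $m$ must be in comparison with $N$, and what the spectrum looks like before independence sets in.

In this paper we address both questions for distributions subject to a second derivative bound. The answers depend on the distribution only through its limiting spectral density, and they have the form of Theorem \ref{rainsthm}. We do not assume conjugation invariance, determinantal structure, convexity, weak interaction, or a local law. For comparison, the universality theorem of Figalli and Guionnet \cite{fg} for several interacting matrices concerns local statistics in a perturbative regime.

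The function $m\mapsto\E|\Tr U^m|^2$ is known as the spectral form factor, and exponents of order $N$ form the Heisenberg scale. Br\'ezin and Hikami \cite{bh} computed the analogous function on this scale for Gaussian Hermitian ensembles. Cipolloni, Erd\H{o}s and Schr\"oder \cite{ces} treated Wigner matrices up to a fractional power of $N$. Our results give the Br\'ezin--Hikami formula for smooth unitary ensembles at most individual exponents of order $N$.

\subsection{Background and notation}

Let $\T=\R/2\pi\Z$. Integrals, norms and densities on $\T^n$ refer to the uniform probability measure, and $\bar g$ is the mean of a function $g$ on $\T$. We write $\dtv$ for the total variation distance between the laws of two random variables.

Let $L$ be a compact connected Lie group with a maximal torus $T$ of dimension $n$. Fix an isomorphism $\gamma:\T^n\to T$, with coordinate circles $\gamma_1,\dots,\gamma_n:\T\to T$, and put
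\[
d_L=\max_j\sum_{\alpha>0}|\langle\alpha,\gamma_j\rangle|,
\]
where the sum is over the positive roots. For the standard choices, $d_L$ is $N-1$ for $\UU(N)$, $2N-2$ for $\mathbb{SU}(N)$, and $N-2$ for $\mathbb{SO}(N)$.

Suppose that $U\in L$ has density $f$ with respect to Haar measure. By the Weyl integration formula we may write $U=v\gamma(\theta)v^{-1}$, where $(v,\theta)\in L\times\T^n$ has density proportional to
\begin{equation}\label{weyl}
f\big(v\gamma(\theta)v^{-1}\big)\prod_{\alpha>0}\Big(2\sin\frac{\alpha(\theta)}2\Big)^2 .
\end{equation}
Define $U^\infty=vYv^{-1}$, where $Y$ is uniform on $T$ and independent of $v$. This is the limit of $U^m$ found in \cite{phillips}.

\begin{definition}\label{smoothdef}
For $\kappa\ge0$, let $\M_\kappa$ be the set of functions $w:\T\to(0,\infty)$ of the form
\[
w(x)=\int e^{W(x)}\,\nu(dW),
\]
where $\nu$ is a measure on $\{W\in C^2(\R):|W''|\le\kappa\}$ that is invariant under $W\mapsto W(\cdot+2\pi)$. We say that $U$ is \emph{$\kappa$-smooth} if it has a positive continuous density $f$ such that
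\[
x\mapsto f\big(g\,v\gamma_j(x)v^{-1}\big)
\]
lies in $\M_\kappa$ for all $g,v\in L$ and all $j$, with $\nu$ depending measurably on $(g,v)$.
\end{definition}

In $\UU(N)$ these circles are $x\mapsto ge^{ixE}$, with $E$ a rank-one orthogonal projection. It is enough that $|\partial_x^2\log f(ge^{ixE})|\le\kappa$. Allowing mixtures makes the class stable under taking marginals. The natural size of $\kappa$ in random matrix models is a constant times $N$; Section \ref{examples} gives examples.

For $U_N\in\UU(N)$, let $\mu_N$ be the empirical measure of its eigenvalue angles. Let $G_{N,m}$ be the joint density on $\T^N$ of the eigenvalue angles of $U_N^m$, listed in uniformly random order. For a list of angles $\alpha$, put $p_k(\alpha)=\sum_je^{ik\alpha_j}$.

\subsection{Statement of main results}

Section \ref{elements} begins with a quantitative form of the limit theorem of \cite{phillips}.

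\begin{theorem}\label{groupthm}
Let $U$ be a $\kappa$-smooth random element of a compact connected Lie group $L$ of rank $n$. For every positive integer $m\ge6d_L+2\kappa$,
\[
\dtv(U^m,U^\infty)\le\frac{32\sqrt n\,(\kappa+1)}{m^2}.
\]
\end{theorem}

On $\UU(N)$, and for $\kappa\ge1$, this bound is optimal up to the constant whenever it is less than one (Example \ref{optimal}). Our remaining theorems concern $\UU(N)$ as $N\to\infty$, under the following hypothesis.

\begin{enumerate}
\item[(H)] For some fixed $K$, each $U_N\in\UU(N)$ is $KN$-smooth, and $\mu_N$ converges weakly in probability to a deterministic measure $\mu$.
\end{enumerate}

\begin{theorem}\label{thresholdthm}
Assume \textup{(H)}. Then $\mu$ has a density $\rho$ bounded by a constant depending only on $K$, and for every $\tau>\|\rho\|_\infty$,
\[
\sup_{m\ge\tau N}\dtv(U_N^m,U_N^\infty)\longrightarrow0 .
\]
\end{theorem}

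To describe smaller exponents, define for $\tau>0$ and $n\ge1$
\[
c_n(\tau)=\tau\int_\T\Big(1-\Big|n-\frac\rho\tau\Big|\Big)_+,
\qquad
S(\tau)=\int_\T\min(\tau,\rho).
\]
For Haar measure $\rho=1$, and $c_n(m/N)N$ is the number of blocks of size $n$ in Theorem \ref{rainsthm}. Linear interpolation between consecutive integers gives
\begin{equation}\label{interp}
\sum_nn\,c_n(\tau)=1,\qquad\sum_n\min(k,n)\,c_n(\tau)=S(k\tau)\quad(k\ge1).
\end{equation}
By a \emph{Rains matrix of type $\tau$} we mean a sequence, indexed by $N$, of direct sums of independent Haar-distributed unitary matrices. The block sizes must be deterministic and bounded uniformly in $N$, and there must be $(c_n(\tau)+o(1))N$ blocks of size $n$. In Section \ref{eigenvalues} we prove the following.

\begin{theorem}\label{blockthm}
Assume \textup{(H)}, and let $m/N\to\tau\in(0,\infty)$. Up to an error $o(1)$ in total variation, the spectrum of $U_N^m$ is the union of the spectrum of a Rains matrix of type $\tau$ and an independent remainder. The remainder has a deterministic number $o(N)$ of points. Their joint density is a trigonometric polynomial whose degree in each variable is bounded uniformly in $N$.
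\end{theorem}

For most exponents the remainder can be removed. For $z=(z_1,z_2,\dots)\in\mathbb C^{\mathbb N}$, put
\[
\Phi_\tau(z)=\prod_{k\ge1}\frac1{S(k\tau)}\exp\Big(-\Big(\frac1{S(k\tau)}-1\Big)|z_k|^2\Big).
\]
The factors with $k\tau\ge\|\rho\|_\infty$ equal $1$, so the product is finite. Let $X=(p_k/\sqrt N)_{k\ge1}$, a function on $\T^N$. Our main result is proved in Section \ref{remainder}.

\begin{theorem}\label{mainthm}
Assume \textup{(H)}. There are sets $\mathcal E_N\subset\mathbb N$ of cardinality $o(N)$ such that the following hold whenever $m\notin\mathcal E_N$ and $m/N\to\tau\in(0,\infty)$.
\begin{enumerate}[(i)]
\item $\|G_{N,m}-\Phi_\tau(X)\|_1\to0$.
\item The total variation distance between the spectrum of $U_N^m$ and that of any $N\times N$ Rains matrix of type $\tau$ tends to $0$.
\item The total variation distance between the spectrum of $U_N^m$ and $N$ independent uniform points tends to $\frac12\E|\Phi_\tau(Z)-1|$, where the $Z_k$ are independent standard complex Gaussians.
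\item $N^{-1}\E|\Tr U_N^m|^2\to S(\tau)$.
\end{enumerate}
\end{theorem}

The limit in (iii) is positive exactly when $\tau<\|\rho\|_\infty$, so the constant in Theorem \ref{thresholdthm} is sharp for every sequence satisfying (H). For $\|\rho\|_\infty/2\le\tau<\|\rho\|_\infty$, the limit is $(1-S)S^{S/(1-S)}$ with $S=S(\tau)$. We do not know whether $\mathcal E_N$ can be taken to be empty. Random limits $\mu$, which always exist along subsequences, are treated in Corollary \ref{randomlimit}.

The proofs use several standard tools: almost analytic extensions, the Efron--Stein inequality \cite{es}, the splitting of frequencies into residue classes that underlies Theorem \ref{rainsthm}, smooth windows as in \cite{dgm}, and the Bargmann--Fock norm \cite{bargmann}. Section \ref{symsec} is close in spirit to the work of Han and Niles-Weed \cite{hnw} on permutation mixtures, and limits similar to $\Phi_\tau$ arise for random matchings in \cite{hlp}. The sum rule in Section \ref{sumsec} is familiar in physics; see for instance \cite{ws}.

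\section{Limiting distributions of powers of group elements}\label{elements}

If $x\in\T$ has density $g$, then $mx$ has density
\[
(\F_mg)(\alpha)=\frac1m\sum_{l=0}^{m-1}g\Big(\frac{\alpha+2\pi l}m\Big),
\]
whose $k$th Fourier coefficient is $\hat g(km)$. On $\T^n$, we let $\F_m$ act in every variable. As in \cite{phillips}, the task is to show that this operator flattens the density.

\subsection{One angle at a time}

In this subsection $w\in\M_\kappa$, the numbers $u_1,\dots,u_d$ are real, and
\[
\lambda=\log w,\qquad P(z)=\prod_{k=1}^d2\sin\frac{z-u_k}2,\qquad g=P^2w .
\]

\begin{lemma}\label{mixlem}
The function $w$ is $C^2$ and $\lambda''\ge-\kappa$. With $\sigma=\sqrt{(\lambda''-\kappa)_+}$, we have for all real $x,t$
\begin{equation}\label{cosh}
\lambda(x+t)+\lambda(x-t)-2\lambda(x)+\kappa t^2\ge\log\cosh(\sigma(x)t).
\end{equation}
\end{lemma}

\begin{proof}
Sample $W$ from $e^{W(x)}\nu(dW)/w(x)$ and let $a=W'(x)$. Taylor's formula gives $w(x+t)/w(x)\ge e^{-\kappa t^2/2}\,\E e^{at}$. Thus $a$ has all exponential moments, which justifies differentiating twice under the integral near $x$. We find $\lambda''(x)=\E W''(x)+\operatorname{Var}a$. Hence $\lambda''\ge-\kappa$ and $\sigma(x)^2\le\operatorname{Var}a$. If $a'$ is an independent copy of $a$, then
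\[
\E e^{at}\,\E e^{-at}=\E\cosh((a-a')t)\ge\cosh(\sigma(x)t),
\]
because $s\mapsto\cosh\sqrt s$ is convex and increasing.
\end{proof}

Let $\mathsf k_R(x)=\sum_{j\in\Z}e^{-R|j|+ijx}$ be the Poisson kernel, so that $0<\mathsf k_R\le\coth(R/2)$. Put
\[
b_R(x)=\sum_{k=1}^d\mathsf k_R(x-u_k),
\]
and note that $b_1\le3d$. For $0<r\le R$, define on $\R$
\[
q_{r,R}(t)=\frac r\pi\bigg(\frac1{t^2+r^2}+\frac{R^2-t^2}{(t^2+R^2)^2}\bigg).
\]
Over a common denominator, the expression in parentheses has numerator $t^2(3R^2-r^2)+R^4+R^2r^2>0$. The Fourier transform of $q_{r,R}$ is $e^{-r|\xi|}+r|\xi|e^{-R|\xi|}$. So $q_{r,R}$ is an even probability density with variance $2rR-r^2$. Moreover,
\begin{equation}\label{qbounds}
\frac{r\,\mathbf 1_{|t|\le R}}{\pi(t^2+r^2)}\le q_{r,R}(t)\le\frac{2r}{\pi(t^2+r^2)} .
\end{equation}

The next inequality controls $P$ at an arbitrarily small distance $r$ from the real axis through the density of its zeros at the scale $R$. It is the reason that no local law is needed.

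\begin{lemma}\label{keylem}
Let $0<r\le R$ and $q=q_{r,R}$. For every real $x$,
\begin{align}
|P(x+ir)|^2e^{(q*\lambda)(x)}&\le e^{rb_R(x)}(q*g)(x),\label{key1}\\
|P(x+ir)|^2w(x)&\le e^{r(b_R(x)+\kappa R)}(q*g)(x).\label{key2}
\end{align}
\end{lemma}

\begin{proof}
For $y\ge0$ we have the Fourier expansion
\[
\log\Big|2\sin\frac{x+iy}2\Big|^2=y-\sum_{j\ne0}\frac{e^{-|j|y+ijx}}{|j|}.
\]
Comparing Fourier coefficients gives
\[
\log|P(x+ir)|^2=(q*\log P^2)(x)+rb_R(x).
\]
Add $(q*\lambda)(x)$ and use Jensen's inequality $q*\log g\le\log(q*g)$ to get \eqref{key1}. Since $\lambda''\ge-\kappa$, we have $q*\lambda\ge\lambda-\kappa rR$, and \eqref{key2} follows.
\end{proof}

We will shift contours by means of the following identity. Let $Q$ be entire and $2\pi$-periodic, and let $h(x,y)$ be $C^1$ and $2\pi$-periodic in $x$. For $k\in\Z$,
\begin{multline}\label{stokes}
\int_\T Q(x)h(x,0)e^{ikx}=e^{-kR}\int_\T Q(x+iR)h(x,R)e^{ikx}\\
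-\int_0^Re^{-ky}\int_\T Q(x+iy)\,(\partial_y-i\partial_x)h(x,y)\,e^{ikx}\,dy .
\end{multline}
To see this, differentiate $\int_\T Q(x+iy)e^{ik(x+iy)}h(x,y)$ in $y$ and integrate by parts in $x$.

\begin{lemma}\label{fourierlem}
Let $b\ge\|b_R\|_\infty+\kappa R$. For integers $k,m$ with $|k|>b$ and $m>b$,
\[
|\hat g(k)|\le\frac{\kappa+R^{-2}}{(|k|-b)^2}\,\bar g,
\qquad
\|\F_mg-\bar g\|_\infty\le\frac{4(\kappa+R^{-2})}{(m-b)^2}\,\bar g .
\]
\end{lemma}

\begin{proof}
Since $g$ is real, we may take $k>b$. Use \eqref{stokes} with $Q=P^2$ and
\[
h(x,y)=\int e^{W(x)+iyW'(x)}\,\nu(dW).
\]
This function is periodic by the invariance of $\nu$, and it is $C^1$ by the moment bounds in Lemma \ref{mixlem}. The operator $\partial_y-i\partial_x$ multiplies the integrand by $yW''(x)$. Therefore $|h|\le w$ and $|(\partial_y-i\partial_x)h|\le\kappa yw$. By \eqref{key2}, $\int_\T|P(x+iy)|^2w(x)\le e^{by}\bar g$ for $0<y\le R$. Thus
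\[
|\hat g(k)|\le\Big(e^{-(k-b)R}+\frac\kappa{(k-b)^2}\Big)\bar g,
\]
and $e^{-s}\le s^{-2}$ gives the first bound. For the second, sum over the nonzero multiples $jm$ of $m$, using $|j|m-b\ge|j|(m-b)$.
\end{proof}

\subsection{All angles at once}

By a coordinate circle in $\T^n$ we mean a set on which all but one of the variables are fixed.

\begin{proposition}\label{tensor}
Let $p$ be a probability density on $\T^n$. Let $\chi:\T^n\to[0,1]$ be continuous, with oscillation at most $\omega$ on every coordinate circle. Suppose that on almost every coordinate circle where $\chi\not\equiv0$, the restriction $g$ of $p$ satisfies $|\F_mg-\bar g|\le\delta\bar g$. Then
\[
\tfrac12\|\F_mp-1\|_1\le\int(1-\chi^2)p+2\sqrt n\,(\delta+\omega).
\]
\end{proposition}

\begin{proof}
Let $G=\F_m(\chi^2p)$ and fix a direction $j$. On a circle in that direction, let $\chi_0$ be the maximum of $\chi$. If $\chi_0>0$, then
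\[
(\chi_0-\omega)_+^2(1-\delta)_+\,\bar g\le\F_m(\chi^2g)\le\chi_0^2(1+\delta)\,\bar g .
\]
In every case, therefore,
\[
\big|\sqrt{\F_m(\chi^2g)}-\chi_0\sqrt{\bar g}\,\big|\le(\delta+\omega)\sqrt{\bar g}.
\]
Let $\F_m'$ denote the operator in the other $n-1$ variables. It is a finite average, so the triangle inequality in $\ell^2$ gives
\[
\Big|\sqrt G-\sqrt{\F'_m(\chi_0^2\bar g)}\Big|\le(\delta+\omega)\sqrt{\F_m'\bar g}.
\]
Hence $\sqrt G$ is within $\delta+\omega$ in $L^2$ of a function that does not depend on the $j$th variable. Every nonzero frequency has a nonzero coordinate. So with $c=\int\sqrt G$, Parseval's identity gives $\|\sqrt G-c\|_2^2\le n(\delta+\omega)^2$. By Cauchy--Schwarz, $\|G-c^2\|_1\le2\sqrt n(\delta+\omega)$. Finally, $\|\F_mp-G\|_1=\int(1-\chi^2)p$ and $|1-c^2|\le\|\F_mp-c^2\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{groupthm}]
Condition on $v$ in \eqref{weyl}. On almost every coordinate circle, the density of $\theta$ is a constant times $P^2w$, with $w\in\M_\kappa$ and $d\le d_L$. Lemma \ref{fourierlem} applies with $R=1$ and $b=3d_L+\kappa\le m/2$. Use Proposition \ref{tensor} with $\chi=1$ and $\delta=16(\kappa+1)/m^2$, and average over $v$. This bounds the distance between $(v,\gamma(m\theta))$ and $(v,Y)$, and hence the distance between $U^m$ and $U^\infty$.
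\end{proof}

\begin{example}\label{optimal}
On $\UU(N)$, let $f(U)$ be proportional to $\exp(\kappa m^{-2}\re\Tr U^m)$, where $m\ge N$. Then $U$ is $\kappa$-smooth, by the computation in Example \ref{multi}. By Theorem \ref{rainsthm}, the eigenvalue angles of $U^m$ are independent, with density proportional to $\exp(\kappa m^{-2}\cos\alpha)$. Their distance from uniform angles is of order $\min(1,\sqrt N\kappa/m^2)$.
\end{example}

\subsection{The threshold for the unitary group}\label{unitarysec}

From here until Section \ref{examples} we assume (H), put $\kappa=KN$, and take $N$ large. Integrating out $v$ in \eqref{weyl}, we see that $\theta$ has density
\[
w(\theta)\prod_{j<k}\Big(2\sin\frac{\theta_j-\theta_k}2\Big)^2,
\]
where $w$ is positive, continuous and symmetric. Let $w_j(x)$ be $w(\theta)$ with $\theta_j$ replaced by $x$. It is a mixture of elements of $\M_\kappa$, so $w_j\in\M_\kappa$. Define $\lambda_j$ and $\sigma_j$ from $w_j$ as in Lemma \ref{mixlem}, and set
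\[
P_j(x)=\prod_{k\ne j}2\sin\frac{x-\theta_k}2,\qquad g_j=P_j^2w_j .
\]
Given the other angles, $\theta_j$ has density $g_j/\bar g_j$. Hence the event
\[
\Omega=\{g_j(\theta_j)\ge N^{-3}\bar g_j\text{ for all }j\}
\]
has probability at least $1-N^{-2}$.

For $1/N\le r\le1$, \eqref{qbounds} gives $q_{r,1}*g_j\le2\coth(r/2)\bar g_j\le5N\bar g_j$. On $\Omega$, \eqref{key1} therefore yields
\begin{equation}\label{star}
|P_j(x+ir)|^2e^{(q_{r,1}*\lambda_j)(x)}\le5N^4e^{3Nr}g_j(\theta_j)\qquad(x\in\R,\ 1/N\le r\le1).
\end{equation}
Take $x=\theta_j$ and recall that $|\sin(a+ib)|^2=\sin^2a+\sinh^2b$. Every factor of $|P_j(\theta_j+ir)|^2/P_j(\theta_j)^2$ is at least $1$. It is at least $2$ if the corresponding angle is within $r$ of $\theta_j$. Since $q_{r,1}*\lambda_j\ge\lambda_j-\kappa r$, on $\Omega$ we have
\begin{equation}\label{count}
\#\{k:\operatorname{dist}(\theta_k,\theta_j)\le r\}\le C(Nr+\log N)\qquad(1/N\le r\le1),
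\end{equation}
with $C$ depending only on $K$. Letting $N\to\infty$ with $r$ fixed shows that $\mu$ has a density $\rho$ bounded in terms of $K$.

Given $\eps\in(0,1)$, fix $R\in(0,1]$ so small that $KR\le\eps$ and that $\rho_R=\mathsf k_R*\rho$ satisfies $\|\rho_R-\rho\|_1\le\eps$. Put
\[
B(\theta)=\sup_x\Big|\frac1N\sum_k\mathsf k_R(x-\theta_k)-\rho_R(x)\Big|,
\qquad
\chi=\min\big(1,(2-B/\eps)_+\big).
\]
The function $\chi$ is symmetric, and its oscillation on each coordinate circle is $O(1/N)$. By (H), it equals $1$ with probability tending to $1$. On a circle in direction $j$ where $\chi\not\equiv0$, the function $b_R$ formed from the zeros of $P_j$ satisfies
\begin{equation}\label{localb}
b_R(x)+\kappa R\le N(\rho_R(x)+3\eps)\qquad(x\in\T).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thresholdthm}]
The claim about $\rho$ was just proved. Choose $\eps$ with $\|\rho\|_\infty+3\eps<\tau$. Repeat the proof of Theorem \ref{groupthm} with the cutoff $\chi$ and with $b=N(\|\rho\|_\infty+3\eps)$, as \eqref{localb} permits. Uniformly in $m\ge\tau N$, both $\delta$ and $\omega$ are $O(1/N)$. The distance is thus at most $\E(1-\chi^2)+O(N^{-1/2})$, which tends to $0$.
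\end{proof}

\section{Limiting distributions of eigenvalues}\label{eigenvalues}

The density of $\theta$ is $|\psi|^2$, where
\[
\psi(\theta)=\sqrt{w(\theta)}\,\prod_je^{i\varsigma\theta_j}\prod_{j<k}2\sin\frac{\theta_j-\theta_k}2
\]
and $\varsigma\in\{0,\frac12\}$ is chosen to make $\psi$ periodic. We will show that in each variable $\psi$ nearly lies in a fixed space of dimension only slightly greater than $N$. Being antisymmetric, $\psi$ must then fill most of that space, and this will produce the Haar blocks.

\subsection{The effect of averaging over eigenvectors}

Antisymmetry requires that we integrate out the eigenvectors before taking the square root. After this integration, $\lambda_j''$ need not be $O(N)$ from above. The following estimate is a sufficient substitute.

\begin{proposition}\label{curvature}
There is a constant $C$, depending only on $K$, such that for $0<y\le R\le1$,
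\[
\Xi(y):=\E\sum_j\int_\R\big(1+|\lambda_j''(\theta_j+u)|\big)^2q_{y,R}(u)\,du\le\frac{CN^4(1+Ny)}{\log N}.
\]
\end{proposition}

\begin{proof}
Since $|\lambda_j''|\le\kappa+\sigma_j^2$, it suffices to prove the bound with $\sigma_j^4$ in place of $(1+|\lambda_j''|)^2$. Taking $t=2\pi$ in \eqref{cosh} gives $\sigma_j\le CN$. Also $\int_\T\sigma_j^2\le\int_\T(\lambda_j''+\kappa)=\kappa$, so $\int_\T\sigma_j^4\le CN^3$. By \eqref{qbounds}, the range $|u|>N^{-1/4}$ contributes at most $CN^{9/2}y$. The event $\Omega^c$ contributes at most $CN^3$. Both contributions are acceptable, so from now on we work on $\Omega$ and fix $|u|\le N^{-1/4}$.

The functions
\[
\Gamma_j(t)=\lambda_j(\theta_j+t)-\lambda_j(\theta_j)+\kappa t^2/2
\]
are convex and vanish at $0$. For $s\ge\sqrt N$, let $J_s=\{j:\sigma_j(\theta_j+u)\ge s\}$. If $j\in J_s$, then \eqref{cosh} with $t=2/s$ and convexity give
\[
\frac2s\Big(\Gamma_j'(u+2/s)-\Gamma_j'(u-2/s)\Big)\ge\log\cosh2\ge1 .
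\]
Thus $\Gamma_j'(t)-\Gamma_j'(-t)\ge s/2$ for $t\ge|u|+2/s$. Integrating,
\begin{equation}\label{kink}
\Gamma_j(t)+\Gamma_j(-t)\ge st/4\qquad(j\in J_s,\ t\ge2|u|+4/s).
\end{equation}

\emph{Step 1: $J_s$ is empty for $s>CN/\log N$.} Let $r=3N^{-1/4}$ and $j\in J_s$. By \eqref{qbounds} and \eqref{kink} on the left, and \eqref{star} at $x=\theta_j$ on the right,
\[
\frac{sr\log(1/r)}{8\pi}\le\int_\R\Gamma_j\,q_{r,1}\le C(Nr+\log N).
\]
This proves the claim.

\emph{Step 2: a comparison between two angles.} For $k\ne j$,
\[
|P_j(\theta_k+i/N)|^2\ge\frac{P_k(\theta_k)^2}{4N^2}.
\]
So \eqref{star} with $r=1/N$ gives $P_k(\theta_k)^2w_j(\theta_k)\le CN^6P_j(\theta_j)^2w_j(\theta_j)$. Multiply this by the same inequality with $j$ and $k$ exchanged. The polynomial factors cancel, and we obtain
\begin{equation}\label{monotone}
\Gamma_j(t)+\Gamma_k(-t)\le13\log N+\kappa t^2\qquad\text{if }t\equiv\theta_k-\theta_j\pmod{2\pi}.
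\end{equation}
By periodicity this also holds for $k=j$.

\emph{Step 3: the size of $J_s$.} Suppose that $J_s$ is nonempty, and put $D=2|u|+104(\log N)/s$. By Step 1, $1/N\le D\le1$. Choose a maximal $D$-separated subset of $\{\theta_j:j\in J_s\}$. List its indices $j_1,\dots,j_M$ in cyclic order, so that the successive gaps $t_i$ are at least $D$ and add up to $2\pi$. By convexity and \eqref{monotone},
\[
\frac{\Gamma_{j_i}(D)+\Gamma_{j_{i+1}}(-D)}D\le\frac{\Gamma_{j_i}(t_i)+\Gamma_{j_{i+1}}(-t_i)}{t_i}\le\frac s8+\kappa t_i .
\]
Summing around the circle and using \eqref{kink} gives $Ms/4\le Ms/8+2\pi\kappa$. Hence $M\le CN/s$. By maximality and \eqref{count},
\[
|J_s|\le CM(ND+\log N)\le CN^2\Big(\frac{|u|}s+\frac{\log N}{s^2}\Big).
\]

Steps 1 and 3 give
\[
\sum_j\sigma_j(\theta_j+u)^4\le N^3+\int_{\sqrt N}^{CN/\log N}4s^3|J_s|\,ds\le CN^4\Big(\frac{N|u|}{\log^3N}+\frac1{\log N}\Big).
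\]
It remains to integrate in $u$. By \eqref{qbounds},
\[
N\int_{-1}^1|u|\,q_{y,R}(u)\,du\le Ny\log(1+y^{-2})\le C(1+Ny)\log N,
\]
which completes the proof.
\end{proof}

\subsection{Localizing the frequencies}

Fix $\eps$, $R$ and $\chi$ as in Section \ref{unitarysec}. The next lemma says that near a point $x$, each variable of $\psi$ oscillates with frequency at most about $N\rho_R(x)/2$.

\begin{lemma}\label{freq}
Let $\eta\in C^\infty(\T)$ be fixed, and put $\beta=\sup_{\supp\eta}\rho_R$. Let $\mathcal T$ be the orthogonal projection, in the first variable, onto the frequencies $|k|\ge N(\beta+5\eps)/2$. Then
\[
N\,\big\|\mathcal T\big(\eta(\theta_1)\chi\psi\big)\big\|_2^2\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
We may replace $\chi$ by its maximum $\chi_0$ over the first variable, since this changes the norm by $O(1/N)$. Fix the other variables so that $\chi_0>0$. Then $\psi=Q(x)e^{\lambda_1(x)/2}$, where $Q(z)$ is a constant multiple of $e^{i\varsigma z}P_1(z)$. By \eqref{key2} and \eqref{localb}, for $x\in\supp\eta$ and $0<y\le R$,
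\[
|Q(x\pm iy)|^2e^{\lambda_1(x)}\le Ce^{N(\beta+3\eps)y}\,(q_{y,R}*|\psi|^2)(x).
\]
Apply \eqref{stokes} with $h=(\eta+iy\eta')e^{(\lambda_1+iy\lambda_1')/2}$, using the lower half-plane for frequencies of the other sign. Here
\[
(\partial_y-i\partial_x)h=y\Big(\eta''+\tfrac12\lambda_1''(\eta+iy\eta')\Big)e^{(\lambda_1+iy\lambda_1')/2}.
\]
By the inequalities of Minkowski and Bessel, with norms taken in the first variable,
\[
\|\mathcal T(\eta\psi)\|_2\le Ce^{-\eps NR}\|\psi\|_2
+C\int_0^Rye^{-\eps Ny}\Big(\int_\T(1+|\lambda_1''|)^2\,(q_{y,R}*|\psi|^2)\Big)^{1/2}dy .
\]
Now take the $L^2$ norm in the other variables. Since $|\psi|^2$ is symmetric and $q_{y,R}$ is even,
\[
\sqrt N\,\|\mathcal T(\eta\chi_0\psi)\|_2\le C\sqrt Ne^{-\eps NR}+C\int_0^Rye^{-\eps Ny}\,\Xi(y)^{1/2}\,dy .
\]
By Proposition \ref{curvature}, this is $O((\log N)^{-1/2})$.
\end{proof}

\subsection{Extracting the Haar blocks}

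Let $m/N\to\tau\in(0,\infty)$, and fix an integer $A$ with $(A-1)\tau>\|\rho\|_\infty+12$. Suppose that $v_1,\dots,v_m$ is an orthonormal basis of the span of $1,e^{ix},\dots,e^{i(m-1)x}$. Then the functions $e^{iamx}v_c(x)$, for $a\in\Z$ and $1\le c\le m$, form an orthonormal basis of $L^2(\T)$. The frequencies of $v_c\overline{v_{c'}}$ lie strictly between $-m$ and $m$, so
\begin{equation}\label{fiber}
\F_m(v_c\overline{v_{c'}})=\delta_{cc'}.
\end{equation}
In this subsection, the constants in $O(\eps)$ depend only on $\tau$ and $A$.

\begin{lemma}\label{basis}
For small $\eps$ and all large $N$, there are such a basis and intervals of integers $I_c\subset[-A,A]$ with the following properties.
\begin{enumerate}[(i)]
\item For $n\ge1$, the number $M_n$ of indices $c$ with $|I_c|=n$ is $(c_n(\tau)+O(\eps))N$.
\item If $\Pi$ is the orthogonal projection onto the span of $\{e^{iamx}v_c:a\in I_c,\ 1\le c\le m\}$, then $\|\psi-\Pi^{\otimes N}\psi\|_2\to0$.
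\end{enumerate}
\end{lemma}

\begin{proof}
Choose a real smooth function $u$, supported in $(0,1+\eps)$, with $\sum_{j\in\Z}u(\cdot+j)^2=1$. Let $\ell=\lfloor\eps N\rfloor$ and $\ell'=\lceil(1+\eps)\ell\rceil\le3\eps N$. For integers $0\le s<\ell$ and $0\le t<\lfloor m/\ell'\rfloor$, put $x_s=2\pi s/\ell$ and
\[
v_{s,t}(x)=\frac{e^{it\ell'x}}{\sqrt\ell}\sum_{k\in\Z}u(k/\ell)e^{ik(x-x_s)} .
\]
The frequencies of $v_{s,t}$ lie in $[t\ell',(t+1)\ell')\subset[0,m)$. So functions with different $t$ are orthogonal. For equal $t$, orthonormality follows by grouping the $k$ into residue classes modulo $\ell$. By Poisson summation, $v_{s,t}=O(N^{-10})$ at any fixed positive distance from $x_s$. There are $m-O(\eps N)$ of these functions, and we complete them to a basis in any way. For the added vectors let $I_c=[-A,A]\cap\Z$, and for the others let
\[
I_{s,t}=\{a\in\Z:|am+t\ell'|\le N(\rho_R(x_s)+12\eps)/2\}.
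\]

A uniformly shifted interval of length $\xi$ contains exactly $n$ integers with probability $(1-|n-\xi|)_+$, and the shifts for which it does form an arc of $\R/\Z$. As $t$ varies, $t\ell'/m$ runs through a grid of mesh $O(\eps)$. So for fixed $s$, the proportion of $t$ with $|I_{s,t}|=n$ is
\[
\big(1-|n-\rho_R(x_s)/\tau|\big)_++O(\eps).
\]
Averaging over $s$ and using $\|\rho_R-\rho\|_1\le\eps$ proves (i).

We turn to (ii). We have $\|\psi-\chi\psi\|_2\to0$, and by antisymmetry
\[
\|(1-\Pi^{\otimes N})\chi\psi\|_2^2\le N\|(1-\Pi)\chi\psi\|_2^2,
\]
where on the right $\Pi$ acts in the first variable. Expand the right side in the functions $e^{iamx}v_c$ with $a\notin I_c$. Those with $|a|>A$ have frequencies of size at least $Am$. They contribute $o(1)$ by Lemma \ref{freq} with $\eta=1$.

There remain $O(N)$ functions, all of the form $e^{iamx}v_{s,t}$. Cover $\T$ by finitely many closed arcs, independent of $N$. For each arc choose a smooth $\eta$ equal to $1$ on a neighborhood of it. We take the arcs so short that $\rho_R$ varies by at most $\eps$ on $\supp\eta$. If $x_s$ lies in the arc, replacing $\chi\psi$ by $\eta\chi\psi$ changes the corresponding coefficient by $O(N^{-10})$ in norm. Also, for $a\notin I_{s,t}$, every frequency of $e^{iamx}v_{s,t}$ has size at least
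\[
N(\rho_R(x_s)+12\eps)/2-\ell'\ge N\Big(\sup_{\supp\eta}\rho_R+5\eps\Big)/2 .
\]
By Bessel's inequality and Lemma \ref{freq}, each arc contributes $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{blockthm}]
Fix $\eps$, and let $\tilde\psi$ be $\Pi^{\otimes N}\psi$ normalized in $L^2$. It is antisymmetric, and $\||\tilde\psi|^2-|\psi|^2\|_1\to0$. It has a unique expansion
\[
\tilde\psi(\theta)=\sum_{\mathbf c=(c_1,\dots,c_N)}\Psi_{\mathbf c}(m\theta)\prod_jv_{c_j}(\theta_j),
\]
where $\Psi_{\mathbf c}$ is a trigonometric polynomial whose frequencies in the $j$th variable lie in $I_{c_j}$. By \eqref{fiber},
\[
\F_m|\tilde\psi|^2=\sum_{\mathbf c}|\Psi_{\mathbf c}|^2 .
\]
We can sample from this density in two stages. First choose labels $\mathbf c$ with probability $\|\Psi_{\mathbf c}\|_2^2$, and then choose angles with density proportional to $|\Psi_{\mathbf c}|^2$.

The function $\Psi_{\mathbf c}$ is antisymmetric in the variables that share a label. Hence a label $c$ occurs at most $|I_c|$ times. Call it \emph{full} if it occurs exactly $|I_c|$ times. The antisymmetric trigonometric polynomials in $n$ variables with frequencies in an interval of $n$ integers form a one-dimensional space. It is spanned by a monomial times the Vandermonde determinant. So for each full label, $\Psi_{\mathbf c}$ factors as this function times a function of the other variables. Given $\mathbf c$, the angles with a full label $c$ are therefore those of a Haar matrix of size $|I_c|$, independent of all the other angles.

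At most $\sum_c|I_c|-N$ labels are not full. Call this number $e$; it is $O(\eps N)$ by Lemma \ref{basis}(i) and \eqref{interp}. For each $n\ge1$, keep the first $(M_n-e)_+$ full labels with $|I_c|=n$, and put all the other angles in the remainder. The law of the kept blocks, given $\mathbf c$ and the remainder, is always the same. So these blocks are independent of the remainder. The remainder has a deterministic number $O(\eps N)$ of points, and its density has degree at most $2A$ in each variable.

Since $A$ does not depend on $\eps$, letting $\eps\to0$ slowly with $N$ proves the theorem.
\end{proof}

\section{Removing the remainder}\label{remainder}

A remainder of $o(N)$ points could still be detected if its power sums were of order $\sqrt N$. We show that this happens for few exponents, and that it is the only obstruction.

\subsection{A sum rule}\label{sumsec}

Put $F_N(j)=N^{-1}\E|\Tr U_N^j|^2$. If $H$ is Haar-distributed on $\UU(n)$ and $k,l\ge1$, then \cite[Theorem 2.1]{de}
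\[
\E\Tr H^k\,\overline{\Tr H^l}=\delta_{kl}\min(k,n).
\]
Also $\E\Tr H^k=\E\Tr H^k\Tr H^l=0$, by rotation invariance. For a Rains matrix of type $\tau$, each $p_k$ is a sum of independent bounded terms. By \eqref{interp} and the central limit theorem, the variables $p_k/\sqrt N$ converge jointly, with all moments, to independent centered complex Gaussians with variances $S(k\tau)$.

\begin{lemma}\label{lower}
Let $m/N\to\tau\in(0,\infty)$ and fix $k\ge1$. Then $\liminf F_N(km)\ge S(k\tau)$. If $F_N(km)\to S(k\tau)$, then the remainder $a$ in Theorem \ref{blockthm} satisfies $p_k(a)/\sqrt N\to0$ in probability.
\end{lemma}

\begin{proof}
Up to $o(1)$ in total variation, $N^{-1/2}\Tr U_N^{km}$ is a sum $\xi_N+\zeta_N$ of independent terms, where $\xi_N$ comes from the blocks and $\zeta_N=p_k(a)/\sqrt N$. Consider a subsequence on which $F_N(km)$ has a finite limit $F$. Then $\xi_N+\zeta_N$ is tight, and hence so is $\zeta_N$. Along a further subsequence, $(\xi_N,\zeta_N)$ converges in distribution to an independent pair $(\xi,\zeta)$. Fatou's lemma gives
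\[
F\ge\E|\xi+\zeta|^2=S(k\tau)+\E|\zeta|^2 .
\]
Both claims follow.
\end{proof}

Repulsion fixes the sum of the numbers $F_N(j)-1$, and the lower bounds just obtained already account for that sum.

\begin{proposition}\label{sumrule}
For all fixed $0<\eps<A$,
\[
\frac1N\sum_{\eps N\le j\le AN}|F_N(j)-S(j/N)|\longrightarrow0 .
\]
\end{proposition}

\begin{proof}
The difference $\theta_1-\theta_2$ has a continuous density that vanishes at $0$. Its Fourier coefficients are $(F_N(j)-1)/(N-1)$. Applying Lemma \ref{fourierlem} to $g_1$ with $R=1$ gives
\[
|F_N(j)-1|\le CN^2/j^2\qquad(j\ge2(3+K)N).
\]
So the Fourier series converges absolutely, and its value at $0$ is $0$. Since $F_N(0)=N$, this says that $\sum_{j\ge1}(1-F_N(j))=(N-1)/2$. For large $A$, it follows that
\[
\frac1N\sum_{1\le j\le AN}F_N(j)\le A-\frac12+\frac CA+o(1).
\]
For fixed $j$, (H) gives $F_N(j)/N\to|\hat\rho(j)|^2$. By Parseval's identity, the terms with $j<\eps N$ thus contribute at least $\frac12(\int\rho^2-1)-o(1)$. Also $\int_0^AS=A-\frac12\int\rho^2$ for $A\ge\|\rho\|_\infty$, and $S(t)\le t$. Combining these facts,
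\[
\limsup_N\frac1N\sum_{\eps N\le j\le AN}\big(F_N(j)-S(j/N)\big)\le\frac CA+\frac{\eps^2}2 .
\]
By Lemma \ref{lower} with $k=1$ and compactness, the summands are at least $-o(1)$, uniformly in this range. The same bound therefore holds with absolute values. Enlarging the range of summation, we may let $A\to\infty$ and $\eps\to0$ on the right.
\end{proof}

\subsection{Symmetrized densities}\label{symsec}

For a function $G$ on $\T^N$, let $\Sym G$ be its average over all permutations of the variables. Suppose that $G$ is a trigonometric polynomial of degree at most $d$ in each variable. For $z=(z_k)_{|k|\le d}$, written as $(z_0,z')$, define
\[
\Lambda(z)=\int_{\T^N}G(\alpha)\prod_{i=1}^N\Big(\sum_{|k|\le d}z_ke^{ik\alpha_i}\Big)=\sum_{j=0}^Nz_0^{N-j}\Lambda_j(z'),
\]
where $\Lambda_j$ is homogeneous of degree $j$. Let $(\Sym G)^{(j)}$ be the part of the Fourier series of $\Sym G$ in which exactly $j$ frequencies are nonzero. If $Z=(Z_0,Z')$ has independent standard complex Gaussian entries, then
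\begin{equation}\label{fock}
\|(\Sym G)^{(j)}\|_2^2=\frac{(N-j)!}{N!}\,\E|\Lambda_j(Z')|^2 .
\end{equation}
Indeed, the coefficient of $\prod z_k^{n_k}$ in $\Lambda$ is $N!/\prod n_k!$ times a Fourier coefficient of $\Sym G$. That Fourier coefficient occurs $N!/\prod n_k!$ times. The monomials in $Z$ are orthogonal, with squared norms $\prod n_k!$, and \eqref{fock} follows.

\begin{lemma}\label{locallimit}
Let $G$ be the joint density of the eigenvalue angles of an $N\times N$ Rains matrix of type $\tau$, in random order. Then $\|G-\Phi_\tau(X)\|_2\to0$.
\end{lemma}

\begin{proof}
Choose $d\ge1$ so that the block sizes are at most $d+1$, and put $c=d/(d+1)$. By Heine's identity, a block of size $n$ contributes to $\Lambda(z)$ the factor $\det(z_{j-k})_{j,k\le n}$. The inequality of arithmetic and geometric means, applied to the squared singular values, gives
\[
|\det(z_{j-k})_{j,k\le n}|^2\le\Big(\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)|z_k|^2\Big)^n\le\big(|z_0|^2+c|z'|^2\big)^n .
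\]
Fix $r>1$ with $rc<1$. By \eqref{fock},
\begin{align*}
\sum_jr^j\|G^{(j)}\|_2^2&=\frac{\E|\Lambda(Z_0,\sqrt rZ')|^2}{N!}\le\frac{\E(|Z_0|^2+rc|Z'|^2)^N}{N!}\\
&=\sum_{j=0}^N\binom{j+2d-1}j(rc)^j\le(1-rc)^{-2d}.
\end{align*}
So $G$ is bounded in $L^2$ and is within $Cr^{-J/2}$ of $\sum_{j\le J}G^{(j)}$. For fixed $J$, this sum is a linear combination, with bounded coefficients, of the finitely many functions
\[
N^{-j/2}\sum_{i_1,\dots,i_j\text{ distinct}}\exp\big(i(k_1\alpha_{i_1}+\dots+k_j\alpha_{i_j})\big),\qquad j\le J,\quad0<|k_l|\le d .
\]
Each of these equals a fixed polynomial in $X$ and $\overline X$, up to $O(N^{-1/2})$ in $L^2$; compare \cite{rv}. To see this, remove the distinctness condition by inclusion and exclusion over set partitions. A part of size one gives a factor $X_k$ or $\overline{X_k}$. A part of size two with opposite frequencies gives a constant. Every other part gives a factor that is $O(N^{-1/2})$ in each $L^p$, $p<\infty$.

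Along a subsequence, then, there is a real polynomial $Q$ in $X$ and $\overline X$ with $\|G-Q\|_2\le Cr^{-J/2}+o(1)$. Under each of the two weights $G$ and $\Phi_\tau(X)$, the vector $X$ converges with all moments to independent complex Gaussians with variances $S(k\tau)$. Hence $\int(G-\Phi_\tau(X))(Q-\Phi_\tau(X))\to0$, and
\[
\|G-\Phi_\tau(X)\|_2^2=\int(G-\Phi_\tau(X))(G-Q)+o(1)\le Cr^{-J/2}+o(1).
\]
Every subsequence has a further subsequence of this kind, and $J$ is arbitrary.
\end{proof}

\begin{lemma}\label{hide}
Fix $d\ge1$ and let $h=o(N)$. Suppose that $a\in\T^h$ has a density $G$ that is a trigonometric polynomial of degree at most $d$ in each variable. Suppose also that $p_k(a)/\sqrt N\to0$ in probability for $1\le k\le d$. Regarding $G$ as a function on $\T^N$, we have $\|\Sym G-1\|_1\to0$.
\end{lemma}

\begin{proof}
We first truncate $G$ in a way that keeps its degree bounded. Let $\xi_1,\dots,\xi_h$ be independent of each other and of $a$, with the Fej\'er density of degree $d$. Its Fourier coefficients are $\phi_k=1-|k|/(d+1)$ for $|k|\le d$. Define
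\[
D_k=p_k(a+\xi)-\phi_kp_k(a)\quad(1\le k\le d),\qquad D_k=p_k(a)\quad(d<k\le2d).
\]
Each $D_k$ is a sum of $h$ bounded martingale differences. For $k\le d$ this is seen by conditioning on $a$, and for $k>d$ it follows from the bound on the degree of $G$. Since $h=o(N)$, Azuma's inequality gives
\begin{equation}\label{azuma}
\E\exp(C|D_k|^2/N)\to1\qquad\text{for every fixed }C .
\end{equation}
Choose $\delta_N\to0$ so slowly that the event
\[
\mathcal A=\Big\{\max_{k\le d}|p_k(a+\xi)|\le\delta_N\sqrt N\Big\}
\]
has probability tending to $1$. Put $G'(a)=G(a)\,\mathbb P(\mathcal A\mid a)$. Then $\|G-G'\|_1\to0$, and $G'$ has degree at most $2d$ in each variable.

Apply \eqref{fock} to $G'$, with $2d$ in place of $d$. Only $j\le h\le N/2$ occur, and for these $(N-j)!/N!\le(2/N)^j$. By Cauchy--Schwarz,
\begin{align*}
\|\Sym G'\|_2^2&\le\E\big|\Lambda\big(1,\sqrt{2/N}\,Z'\big)\big|^2\\
&\le\E\bigg[\mathbf 1_{\mathcal A}\prod_{i=1}^h\Big|1+\sqrt{2/N}\sum_{0<|k|\le2d}Z_ke^{ika_i}\Big|^2\bigg].
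\end{align*}
Since $|1+s|^2\le\exp(2\re s+|s|^2)$, the product is at most
\[
\exp\Big(2\sqrt{2/N}\,\re\sum_{0<|k|\le2d}Z_kp_k(a)+\frac{8dh}N|Z'|^2\Big).
\]
Integrating out $Z'$, we get
\[
\|\Sym G'\|_2^2\le(1+o(1))\,\E\Big[\mathbf 1_{\mathcal A}\exp\Big(\frac5N\sum_{k=1}^{2d}|p_k(a)|^2\Big)\Big].
\]
On $\mathcal A$ we have $|p_k(a)|\le(d+1)(\delta_N\sqrt N+|D_k|)$ for all $1\le k\le2d$. So \eqref{azuma} and H\"older's inequality show that $\|\Sym G'\|_2^2\le1+o(1)$. The mean of $\Sym G'$ tends to $1$, and hence $\Sym G'\to1$ in $L^2$. This proves the lemma.
\end{proof}

\subsection{The full spectrum}

\begin{proof}[Proof of Theorem \ref{mainthm}]
By Proposition \ref{sumrule}, there is a sequence $\eps_N\to0$ such that, for large $N$,
\[
\frac1N\sum_{\eps_NN\le j\le N/\eps_N}|F_N(j)-S(j/N)|\le\eps_N^3 .
\]
Call $j$ in this range \emph{bad} if its summand exceeds $\eps_N$. There are at most $\eps_N^2N$ bad integers. Let $\mathcal E_N$ be the set of $m$ such that $km$ is bad for some $k\le1/\eps_N$. Then $|\mathcal E_N|\le\eps_NN$.

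Let $m\notin\mathcal E_N$ and $m/N\to\tau\in(0,\infty)$. Then $F_N(km)\to S(k\tau)$ for every fixed $k$, which includes (iv). By Theorem \ref{blockthm}, $G_{N,m}$ is within $o(1)$ in $L^1$ of $\Sym(G_0\otimes G)$. Here $G_0$ is the symmetrized density of the blocks, in $N-h$ variables, and $G$ is the density of the remainder. By Lemma \ref{lower}, $G$ satisfies the assumptions of Lemma \ref{hide}.

Lemma \ref{locallimit}, with $N-h$ in place of $N$, lets us replace $G_0$ by $\Phi_\tau(X')$, where $X'$ is formed from the first $N-h$ variables. Under the density $1\otimes G$, each $X'_k-X_k$ tends to $0$ in probability. The function $\Phi_\tau$ is bounded and uniformly continuous in finitely many coordinates, so we may also replace $X'$ by $X$. Since $X$ is symmetric, Lemma \ref{hide} gives, in $L^1$,
\[
G_{N,m}=\Phi_\tau(X)\,\Sym(1\otimes G)+o(1)=\Phi_\tau(X)+o(1).
\]
This is (i). Part (ii) follows from (i) and Lemma \ref{locallimit}. Part (iii) follows from (i) and the central limit theorem for $X$ under the uniform measure.
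\end{proof}

\section{Regarding the hypotheses}\label{examples}

We verify smoothness for three families of models. We then remove the requirement that the limiting spectral measure be deterministic.

\begin{example}[Unitary Brownian motion]
Let $N\ge2$, and let $\Delta$ be the Laplacian on $\UU(N)$ for the Hilbert--Schmidt inner product. Let $B_t$ be the diffusion with generator $\Delta/(2N)$ started at the identity, and let $f_t$ be its density. We claim that $B_t$ is $(N/t)$-smooth.

Given a rank-one projection $E$, complete $iE$ to an orthonormal basis of the Lie algebra. Then $\Delta=\partial_E^2+\Delta'$, where $\partial_E$ is the left-invariant field of $iE$ and $\Delta'$ is the sum of the squares of the other fields. Those fields generate the Lie algebra. By H\"ormander's theorem \cite{hormander}, the diffusion generated by $\Delta'/(2N)$ therefore has a smooth density $f_t^E$ at time $t$. Since $\Delta$ commutes with $\partial_E$,
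\[
f_t(ge^{ixE})=\sqrt{\frac N{2\pi t}}\int_\R f_t^E(ge^{iaE})\,e^{-N(x-a)^2/(2t)}\,da .
\]
This has the form required by Definition \ref{smoothdef}. By averaging, $U_0B_t$ is also $(N/t)$-smooth for any independent $U_0\in\UU(N)$.

For fixed $t>0$, Biane \cite{biane1,biane2} proved that the empirical spectral measure of $B_t$ converges. The limit has density $\rho(x)=\re z$, where on its support $z$ is the solution with positive real part of
\[
\frac{z-1}{z+1}\,e^{tz/2}=e^{ix}.
\]
Thus (H) holds. Since $|z-1|/|z+1|\ge(\re z-1)/(\re z+1)$, the maximum of $\rho$ is attained at $x=0$. The sharp threshold for the powers of $B_t$ is therefore $\tau_tN$, where $\tau_t>1$ solves
\[
\tau_t=\coth(t\tau_t/4).
\]
As $t\to\infty$, we recover the threshold $N$ of Theorem \ref{rainsthm}.
\end{example}

\begin{example}[Multi-matrix models]\label{multi}
Let $(V_1,\dots,V_r)\in\UU(N)^r$ have density proportional to
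\[
\exp\Big(N\re\sum_ia_i\Tr\mathsf w_i\Big),
\]
where the $\mathsf w_i$ are finitely many words in the $V_j^{\pm1}$ and in deterministic matrices of norm at most $1$. Suppose that $\mathsf w_i$ contains $e_i$ letters $V_1^{\pm1}$. Along $V_1e^{ixE}$, the second derivative of $\Tr\mathsf w_i$ is a sum of $e_i^2$ terms. Each is the trace of a contraction of rank at most one, and so has modulus at most $1$. Integrating out the other matrices, we find that $V_1$ is $KN$-smooth with $K=\sum_i|a_i|e_i^2$. The coefficients $a_i$ may be arbitrarily large.
\end{example}

\begin{example}[Wilson loops]
Consider $\UU(N)$ lattice Yang--Mills theory on a finite subgraph of $\Z^D$. The edge variables have density proportional to $\exp(N\beta\sum_p\re\Tr V_p)$, where $V_p$ is the holonomy around the plaquette $p$. Let $U$ be the holonomy of a loop that uses some edge exactly once. Given the other edges, we may use $U$ in place of that edge variable. It appears in at most $2(D-1)$ plaquettes, once in each. By Example \ref{multi}, $U$ is $2(D-1)|\beta|N$-smooth, whatever the graph, the loop and the coupling $\beta$.
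\end{example}

In the last two examples, the empirical spectral measure is not known to converge for all values of the parameters. By compactness, it always converges in distribution along a subsequence.

\begin{corollary}\label{randomlimit}
Let $U_N$ be $KN$-smooth, and suppose that $\mu_N$ converges in distribution to a random measure $\mu$. Then $\mu$ almost surely has a density $\rho$ bounded in terms of $K$. The conclusion of Theorem \ref{thresholdthm} holds for $\tau>\operatorname{ess\,sup}\|\rho\|_\infty$. Theorem \ref{mainthm}\textup{(i)} holds with $\Phi_\tau$ replaced by its expectation over $\rho$.
\end{corollary}

\begin{proof}
Let $M=\lfloor N^{1/10}\rfloor$, and observe
\[
Y^{(N)}_k=N^{-1}\Tr U_N^k+Z_k/M\qquad(1\le k\le M),
\]
with independent standard complex Gaussians $Z_k$. With probability tending to $1$, all $|Y^{(N)}_k|\le2$. On this event, conditioning on $Y^{(N)}$ multiplies the density of $U_N$ by a positive function whose logarithm has second derivative $O(M^5/N)$ along rank-one circles. So the conditional law is $(K+1)N$-smooth for large $N$.

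The conditional variance of each fixed Fourier coefficient of $\mu_N$ has expectation at most $M^{-2}$. Hence the conditional law of $\mu_N$ converges in distribution to the point mass at $\mu$. By Skorokhod's representation theorem, we may realize the $Y^{(N)}$ and $\mu$ on one probability space so that this convergence is almost sure, and so that almost surely $\max_k|Y_k^{(N)}|\le2$ for large $N$. The conditional laws then satisfy (H) almost surely. The first two claims follow from Theorem \ref{thresholdthm} and dominated convergence.

Since $S$ is continuous, Theorem \ref{mainthm}(i) is equivalent to the statement that
\[
\frac1N\sum_{\eps N\le m\le AN}\|G_{N,m}-\Phi_{m/N}(X)\|_1\longrightarrow0\qquad\text{for all }0<\eps<A .
\]
We have $S(t)\ge\min(1,t/\|\rho\|_\infty)$, so the summands are bounded in terms of $K$ and $\eps$. Apply this statement to the conditional laws and take expectations. The triangle inequality in $L^1$ gives the same statement for the unconditional law, with $\Phi_{m/N}$ replaced by its expectation. This is the last claim.
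\end{proof}

\end{document}
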